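# Sparse Component Analysis with an Overestimated Number of Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X=AS$ be a noiseless mixture of $n$ sources on $m<n$ sensors, where any $m$ columns of $A$ are independent and at most $m-1$ sources are active in each sample. Suppose that $X$ is factored again under the same two conditions, with a dictionary of $p\gg n$ columns. Must this dictionary contain the columns of $A$?

For almost every $A$ it must, up to very large $p$. If all activity patterns are well sampled, $m\ge4$ and $n\ge3m$, the least $p$ at which a column can be lost is $\exp\Theta(m\log(n/m))$. For fixed $m$ it is $\Theta(n^{m-2})$. With uniformly random patterns, $O(m^3np\log p)$ samples suffice for $p$ up to roughly $(n/m)^{\sqrt m/2}/m$, and counting nonzero coefficients then recovers $n$ and $A$. Exceptional matrices lose a column already at $p=2n-2$.

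We also treat dictionaries with no independence condition. For $m\ge8$, $n\ge2m$, $p=3n$ and well sampled patterns, the number of columns that can be lost is bounded for almost every $A$, but is $\Theta(\sqrt n)$ for the worst $A$.

## 1. INTRODUCTION

Sparse Component Analysis (SCA) looks for a factorization
$$X=AS,\qquad A\in\mathbb R^{m\times n},\quad S\in\mathbb R^{n\times N},\tag{1}$$
with many zeros in $S$. Georgiev, Theis and Cichocki [1] studied its uniqueness under two conditions:

A1) any $m$ or fewer columns of the dictionary are linearly independent;

A2) each column of the source matrix has at most $m-1$ nonzero entries.

In their general case the number $n$ is given. When it is unknown, one may choose a generous $p$ and look for
$$X=BS',\qquad B\in\mathbb R^{m\times p},\quad S'\in\mathbb R^{p\times N}.\tag{2}$$
We say that $B$ *loses* the column $a_i$ of $A$ if no column of $B$ is a nonzero multiple of $a_i$. We ask how large $p$ must be before a representation satisfying A1) and A2) can lose a column.

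The uniqueness theorems of [2], [3] assume $p=n$ and at most $m/2$ active sources, and [4] treats complete dictionaries. Garfinkle and Hillar [5] allow an arbitrary oversized $B$ and noise, provided that $A$ is injective on unions of two activity patterns. With two or more active sources their guarantee requires $p<2n$, and for $p>n$ it covers only part of the columns. Sulam, You and Zhu [6] bound the error of an oversized dictionary by its empirical risk, and prune its columns by usage. Peng, Kleinberg and Garg [7] prove uniqueness against competitors that satisfy a lower restricted isometry condition and are either no larger than the true dictionary or sparser.

Without a condition on $B$, losses occur before $p=2n$. If $a_1$ is replaced by $a_1+a_2,\dots,a_1+a_n$, every mixture still has a representation satisfying A2) when $m\ge3$. This resembles the feature absorption of [8]. For $m\ge4$ the new dictionary violates A1).

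In Section 2 we show that, for almost every $A$, imposing A1) moves the first loss from linear to exponential size when $n$ is a fixed multiple, at least three, of $m$. Section 3 bounds the number of losses when A1) is not imposed on $B$. Section 4 gives extremal examples.

## 2. DICTIONARIES SATISFYING A1)

Throughout, $n>m\ge4$, $s=m-1$, and $A$ satisfies A1). Put $H_I=\operatorname{span}\{a_i:i\in I\}$. A *pattern* is an $s$-subset of $\{1,\dots,n\}$. We say that $B$ *spans* the pattern $I$ if $H_I$ is spanned by columns of $B$, and that $B$ *fits* $A$ if it spans every pattern. A dictionary that fits $A$ represents every mixture satisfying A2).

Each sample $x_\tau$ has a pattern $I_\tau$. We assume that, given the patterns, the samples are independent and $x_\tau$ has a density on $H_{I_\tau}$.

**Lemma 1.** *Almost surely, for every $B$ with at most $p$ columns, at most $mp$ samples $x_\tau$ lie in a subspace that is spanned by columns of $B$ and does not contain $H_{I_\tau}$. In particular, if each pattern occurs more than $mp$ times, then in every representation (2) satisfying A2) the matrix $B$ fits $A$.*

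**Proof.** Fix $mp+1$ sample indices and a set of column indices for each. The tuples of samples that have the stated property for some $B$ form a semialgebraic set of dimension at most
$$mp+(mp+1)(s-1)<(mp+1)s.$$
This set is null, and there are finitely many choices of indices. For the last assertion, a span of at most $s$ columns that contains $H_I$ equals $H_I$. ∎

A *support* of a vector $b\ne0$ is a set $F$ with $|F|\le s$ such that $b=\sum_{i\in F}c_ia_i$ with all $c_i\ne0$. A vector may have several supports, or none. By A1),
$$\text{two supports of }b\text{ whose union has at most }m\text{ elements coincide.}\tag{3}$$
The only genericity property that we need is the following.

A3) Every nonzero vector has at most $m-1$ supports.

The next lemma is known in stronger forms, for discriminantal arrangements [9] and for list decoding of generic codes [10]. We include a short proof.

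**Lemma 2.** *Conditions A1) and A3) hold for all $A$ outside a proper algebraic subset of $\mathbb R^{m\times n}$.*

**Proof.** For index sets $F_1,\dots,F_m$, consider the linear system
$$Ac_j=b,\qquad c_j\text{ vanishes outside }F_j\qquad(j=1,\dots,m)$$
in the unknowns $b,c_1,\dots,c_m$. Outside a proper algebraic subset, $A$ satisfies A1) and each of these finitely many systems has its largest possible rank. Suppose that, for such an $A$, a vector $b\neq0$ has distinct supports $F_1,\dots,F_m$, with coefficient vectors $c_j$. Put
$$\mathcal D=\Big\{(\xi_1,\dots,\xi_m):\ \xi_j\perp H_{F_j},\ \sum_j\xi_j=0\Big\}.$$
The $m$ nonzero spaces $H_{F_j}^\perp$ lie in $b^\perp$, which has dimension $m-1$. Hence $\mathcal D\ne0$.

The rank of the system is constant near $A$. Therefore, in any direction $\dot A$, the solution extends to a smooth family of solutions, and $\dot Ac_j+A\dot c_j=\dot b$. Pairing with $(\xi_j)\in\mathcal D$ and summing gives $\sum_j\xi_j^T\dot Ac_j=0$. Since $\dot A$ is arbitrary, $\sum_jc_j(i)\xi_j=0$ for every coordinate $i$.

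Thus $\mathcal D$ is invariant under $(\xi_j)\mapsto(c_j(i)\xi_j)$, and so under $(\xi_j)\mapsto(f(c_j)\xi_j)$ for every polynomial $f$. The $c_j$ are distinct, so we may take $f$ equal to 1 at one of them and 0 at the others. This gives $\xi_j=0$ for every $j$, a contradiction. ∎

If $B$ satisfies A1), a hyperplane contains at most $s$ of its columns. Let $w(F)$ be the number of columns of $B$ that have $F$ as a support. Then (3) gives
$$\sum_{F\subseteq I}w(F)=s\qquad\text{for every pattern }I\text{ spanned by }B.\tag{4}$$
Both identification theorems come from this exact count.

### 2.1. Matrix identification from all patterns

Let $p^*(A)$ be the least number of columns in a dictionary that satisfies A1), fits $A$, and loses a column.

**Theorem 1 (Size of the first spurious dictionary).** *Let $A$ satisfy A1) and A3), with $m\ge4$ and $n\ge2m$. Let $q$ be the largest prime not exceeding $m-2$. Then*
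$$\frac1{m-1}\Big(\frac n{2m}\Big)^q\ \le\ p^*(A)\ \le\ n-1+\binom{n-1}{m-2}.$$
*Moreover, $p^*(A)\ge c_mn^{m-2}$, where $c_m>0$ depends only on $m$.*

Bertrand's postulate gives $q\ge m/2$, and clearly $p^*(A)\ge m-1$. Hence $\log p^*(A)=\Theta(m\log(n/m))$ uniformly for $n\ge3m$. For fixed $m$ we get $p^*(A)=\Theta(n^{m-2})$.

**Proof.** *Upper bound.* Start with $a_2,\dots,a_n$. For each pattern $I\ni1$ in turn, add a vector of $H_I$ that lies in no other $H_{I'}$ and in no span of at most $s$ earlier vectors. The only earlier vectors in $H_I$ are the $s-1$ columns $a_i$, $i\in I\setminus\{1\}$. Thus we are avoiding finitely many proper subspaces of $H_I$, which is possible. The result satisfies A1), fits $A$ and loses $a_1$.

For the lower bounds, let $B$ have $p$ columns, satisfy A1), fit $A$ and lose $a_1$. By A3),
$$\sum_Fw(F)\le sp.\tag{5}$$

*First lower bound.* Put $\ell=s-q$, so that $1\le\ell<q$. Fix a pattern $I\ni1$. At least one of the $s$ supports counted in (4) has two or more elements, since $a_1$ is lost.

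A random $\ell$-subset of $I$ contains a given one of these supports with probability at most $\ell/s$. The inequality is strict unless the support is a singleton. Hence some $\ell$-set $L$ satisfies
$$0\le\mu:=\sum_{F\subseteq L}w(F)<\ell.$$

We now use a congruence familiar from proofs of the Erdős–Ginzburg–Ziv theorem. Let $W$ be any $(2q-1)$-set disjoint from $L$. Sum (4) over the patterns $L\cup Y$, where $Y\subseteq W$ and $|Y|=q$. A set $F\subseteq L\cup W$ with $|F\setminus L|=j\le q$ is counted $\binom{2q-1-j}{q-j}$ times. This number is $1$ modulo $q$ for $j=0$ and $j=q$, and is divisible by $q$ otherwise. Therefore
$$\mu+\sum_{F\subseteq L\cup W,\ |F\setminus L|=q}w(F)\ \equiv\ s\binom{2q-1}q\ \equiv\ \ell\pmod q.$$

Since $\mu\not\equiv\ell$, every $W$ contains a $q$-set of the form $F\setminus L$ with $w(F)>0$. A random $W$ contains a given such set with probability at most
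$$\Big(\frac{2q-1}{n-\ell}\Big)^q\le\Big(\frac{2q-1+\ell}{n}\Big)^q\le\Big(\frac{2m}n\Big)^q.$$
By (5), $sp\,(2m/n)^q\ge1$.

*Second lower bound.* We claim that for some $r=r(m)$, every $r$-subset $U$ of $\{2,\dots,n\}$ has at least $s-1$ elements in common with a support of some column of $B$.

Suppose that $U$ does not. The values of $w$ lie in $\{0,\dots,s\}$. If $r$ is large, Ramsey's theorem gives an $s$-set $W\subseteq U$ such that
$$w(F)=\alpha_{|F|},\qquad w(F\cup\{1\})=\beta_{|F|}\qquad(F\subseteq W,\ 1\le|F|\le s-2).$$
Equation (4) for $W$ reads $\sum_{j=1}^{s-2}\alpha_j\binom sj=s$. The $\alpha_j$ are nonnegative integers, and $\binom sj>s$ for $2\le j\le s-2$. So $\alpha_1=1$ and the other $\alpha_j$ vanish.

Now replace one element of $W$ by 1. Since $w(\{1\})=0$, equation (4) becomes
$$\sum_{j=1}^{s-2}\beta_j\binom{s-1}j=1.$$
Each binomial coefficient here is at least 2, which is impossible. The claim follows.

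By (5), at most $s^2p$ sets of size $s-1$ are contained in supports. Taking $U$ at random gives
$$s^2p\binom r{s-1}\ge\binom{n-1}{s-1}\qquad(n>r).$$
The remaining values of $n$ are covered by decreasing $c_m$. ∎

**Remark.** The question is peculiar to the sparsity level A2). Suppose that $B$ satisfies A1) and spans all $H_I$ with $|I|=j$, where $1\le j\le m-2$. For $|K|=j+1$, the space $H_K$ contains exactly $j+1$ columns of $B$, and they form a basis. The spaces $H_{K\setminus\{i\}}$ must be its coordinate hyperplanes, so the $a_i$, $i\in K$, lie on its axes. Thus nothing is lost, whatever the size of $B$.

### 2.2. Matrix identification from random samples

Theorem 1 uses every pattern. A local argument allows far fewer samples.

**Lemma 3.** *Let $B$ satisfy A1), let $d\ge1$ with $4d^2\le s$, and let $|W|=m+1$. Suppose that $B$ spans every pattern in $W$. Suppose also that every support $F\subseteq W$ of a column of $B$ has at most $d$ elements. Then $B$ loses no $a_i$ with $i\in W$.*

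**Proof.** Regard the sets $F\subseteq W$, with multiplicities $w(F)$, as the edges of a hypergraph, and let their number be $s+D$. Write $e(u)$ for the number of edges containing $u$, and $e(u,v)$ for the number containing both $u$ and $v$. The complement of a pair in $W$ is a pattern. So by (4) every pair meets exactly $D$ edges:
$$e(u)+e(v)-e(u,v)=D.\tag{6}$$

A random pair meets a given edge with probability at most $2d/s\le1/2$. Hence $D\le(s+D)2d/s\le2d+D/2$, and $e(u)\le D\le4d$. Each vertex therefore shares an edge with at most $4d(d-1)\le s-4$ others.

Suppose that $e(u,v)>0$. Among the other $s$ vertices choose distinct $y,z$ with $e(u,y)=e(v,z)=0$. By (6),
$$e(u,v)+e(y,z)=e(u,y)+e(v,z)=0,$$
a contradiction. So all edges are singletons. For each pattern $I\subseteq W$, the columns that span $H_I$ are then multiples of the $a_i$, $i\in I$. ∎

**Theorem 2 (Identifiability from random samples).** *Let $A$ satisfy A1) and A3). Put $d=\lfloor\sqrt{m-1}/2\rfloor$ and assume that*
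$$n\le p\le\frac1{2m}\Big(\frac{n-1}m\Big)^d.\tag{7}$$

*(i) A dictionary with at most $p$ columns that satisfies A1) and loses a column fails to span at least a fraction $1/(mn)$ of the patterns.*

*(ii) Let the patterns of the samples be independent and uniform, let $0<\delta<1$, and let*
$$N\ge Cmn\,\big(m^2p\log p+\log(1/\delta)\big),\tag{8}$$
*where $C$ is a sufficiently large absolute constant. With probability at least $1-\delta$, no representation of $X$ with at most $p$ columns that satisfies A1) and A2) loses a column of $A$.*

The range (7) is meant for large $m$. For $n=2m$ it extends to $2^{(1/2-o(1))\sqrt m}$, so it eventually includes every polynomial overestimate of $n$.

**Proof.** (i) Let $a_1$ be lost, and let $W$ be a random $(m+1)$-set containing 1. A support with more than $d$ elements lies in $W$ with probability at most $(m/(n-1))^d$. By A3) and (7), with probability at least $1/2$ no such support lies in $W$. In that case Lemma 3 shows that $W$ contains an unspanned pattern.

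So at least a fraction $(m+1)/(2n)$ of all $(m+1)$-sets contain an unspanned pattern. If $\eta$ is the fraction of unspanned patterns, the union bound gives $\binom{m+1}2\eta\ge(m+1)/(2n)$. Thus $\eta\ge1/(mn)$.

(ii) Adding generic columns preserves both A1) and any loss, so we may assume that $B$ has exactly $p$ columns. Let $U_B$ be the union of the hyperplanes spanned by columns of $B$. A sample whose pattern is unspanned lies outside $U_B$ almost surely. By (i), if $B$ loses a column, then $U_B$ has probability at most $1-\eta_0$, where $\eta_0=1/(mn)$.

We use two standard bounds.

- A family of $M$ polynomials of degree at most $\Delta$ in $v$ variables has at most $\binom{M\Delta+v}v\le(M\Delta+1)^v$ zero patterns [11].
- Suppose that a class of sets has at most $\Pi$ traces on any $2N$ points, and $N\ge8/\eta_0$. The probability that some member of measure at most $1-\eta_0$ contains all of $N$ independent samples is at most $2\Pi\,2^{-\eta_0N/2}$ [12]. (The measurability hypothesis holds for semialgebraic classes.)

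We have $x\in U_B$ exactly when $\prod_{|J|=s}\det(B_J,x)=0$. This polynomial has degree at most $p^m$ in the $mp$ entries of $B$. So the failure probability is at most
$$2\,(2Np^m+1)^{mp}\,2^{-N/(2mn)}.$$
Since $m<n\le p$, condition (8) makes this at most $\delta$. ∎

Growth of $N$ with $p$ is unavoidable. If $sN\le p$, write each sample as a sum of $s$ otherwise generic vectors. These vectors satisfy A1), represent $X$, and lose every column of $A$.

### 2.3. Identification of the sources and of their number

The following rule is a form of pruning by usage [6] that does not require $n$.

**Pruning algorithm**

1) Take any representation (2) that satisfies A1) and A2).

2) Count the nonzero entries in each row of $S'$.

3) Keep the rows with more than $mp$ nonzero entries, and the corresponding columns of $B$.

**Theorem 3 (Source recovery).** *Under the assumptions of Theorem 2(ii), the following holds with probability at least $1-2\delta$, for every choice in step 1. Up to permutation and scaling, the algorithm returns exactly $A$, together with a source matrix that agrees with $S$ in all but at most $mp$ columns.*

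**Proof.** By Theorem 2, $B$ contains a multiple of each $a_i$, and by A1) only one. Call the other columns spurious. By A1), no spurious column lies in any $H_I$. If the representation of $x_\tau$ uses a spurious column, the span of the columns it uses therefore does not contain $H_{I_\tau}$. By Lemma 1 this happens for at most $mp$ samples.

Almost surely each $x_\tau$ lies in no other hyperplane $H_{I'}$. Its representation by $A$ under A2) is then unique, as in [1, Theorem 3]. So the remaining columns of $S'$ agree with $S$.

By (8) and Chernoff's bound, with probability at least $1-\delta$ every source is active in more than $2mp$ samples. Each true row of $S'$ then has more than $mp$ nonzero entries, and each spurious row has at most $mp$. ∎

Once $A$ is known, the source recovery algorithm of [1] corrects the exceptional columns.

## 3. ARBITRARY DICTIONARIES

We now drop A1) for $B$ and ask how many columns can be lost. We may assume that $B$ has no zero columns.

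**Theorem 4 (Number of lost columns).** *Let $A$ satisfy A1), with $m\ge4$ and $n\ge2m$. Let $B$ have $p$ columns, fit $A$, and lose $t$ columns.*

*(i) If $p\le(1-\varepsilon)(m-1)(n-m+2)$ with $0<\varepsilon<1$, then $t\le120\,p/\sqrt{\varepsilon n}$.*

*(ii) If $A$ satisfies A3), then $t\le1024\,p/n$, for every $p$.*

We need two lemmas. Let $T$ be the set of lost indices, and assume that $t\ge1$.

**Lemma 4.** *Let $\kappa\in\{1,2\}$, let $Q,P$ be disjoint index sets, and suppose that $u=m-\kappa-|Q|$ satisfies $\kappa\le u\le|P|$. Let $U$ be a uniform $u$-subset of $P$. Fix $b\ne0$. Put $f=|F\setminus Q|$ if $Q\cup U$ contains a support $F$ of $b$, and $f=0$ otherwise. Then*
$$\mathbb E\binom f\kappa\le\Big(\frac u{|P|-u+1}\Big)^\kappa.$$

**Proof.** Consider the pairs $(U,Y)$ with $Y\subseteq F\setminus Q$ and $|Y|=\kappa$. If two of them satisfy $U\setminus Y=U'\setminus Y'$, then $|Q\cup U\cup U'|\le m$, so they have the same $F$ by (3). Since $Y=(F\setminus Q)\setminus(U\setminus Y)$, the two pairs coincide. Hence there are at most $\binom{|P|}{u-\kappa}$ pairs. Divide by $\binom{|P|}u$. ∎

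Take $Q=\emptyset$, $P=\{1,\dots,n\}$ and $\kappa=1$. A column of $B$ then lies in a random $H_I$ with probability at most $s/(n-s+1)$. Every $H_I$ contains at least $s$ columns, so $p\ge n-s+1\ge n/2$.

Call a support *short* if it has at most $m/2$ elements, and *long* otherwise. By (3), a vector has at most one short support.

**Lemma 5.** *Let $\sigma$ be an integer with $1\le\sigma\le tn/(1024p)$, and suppose that $\sigma=1$ or $\sigma\le t^2/(1024p)$. Then there are disjoint sets $Q\subseteq T$ and $Z$, with $|Q|=\sigma$ and $|Z|\le n/4$, such that every short support of a column of $B$ that meets $Q$ also meets $Z$.*

**Proof.** Put each index in $Z_0$ independently with probability $1/32$. The expected total size of the short supports that avoid $Z_0$ is at most $p\max_jj(31/32)^j\le12p$. By Markov's inequality we can fix $Z_0$ so that this total is at most $48p$, while $|Z_0|\le n/8$ and $|Z_0\cap T|\le t/8$.

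For $x\in T\setminus Z_0$, form a set $\Gamma(x)$ by choosing one element other than $x$ from each short support that contains $x$ and avoids $Z_0$. Such an element exists because $a_x$ is lost. We have $\sum_x|\Gamma(x)|\le48p$.

Put $\Delta=128p/t$, so that $\Delta\ge64$. At least $t/2$ of these indices $x$ satisfy $|\Gamma(x)|\le\Delta$. On those indices, the graph joining $x$ to the members of $\Gamma(x)$ has average degree at most $2\Delta$. By Turán's theorem it has a nonempty independent set of size at least
$$\frac{t/2}{2\Delta+1}\ge\frac{t^2}{1024p}.$$
Take $\sigma$ of its elements as $Q$, and put $Z=Z_0\cup\bigcup_{x\in Q}\Gamma(x)$. Then $Z\cap Q=\emptyset$ and $|Z|\le n/8+\sigma\Delta\le n/4$. ∎

**Proof of Theorem 4.** Given $Q$ and $Z$ from Lemma 5, with $\sigma\le m/4$, let $P$ be the complement of $Q\cup Z$. Let $I$ be a uniform pattern with $Q\subseteq I\subseteq Q\cup P$. Since $B$ spans $I$, at least $\sigma$ columns of $B$ have a support in $I$ that meets $Q$. These supports avoid $Z$, so
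$$\text{at least }\sigma\text{ columns of }B\text{ have a long support in }I.\tag{9}$$

(i) Put $\sigma=\lfloor12p/n\rfloor+1$, so that $\sigma\le14p/n$.

First let $\sigma\le m/4$. If $t>120p/\sqrt n$, then $\sigma\le t^2/(1024p)$ and Lemma 5 applies. Use Lemma 4 with $\kappa=1$ and $u=s-\sigma$, noting that $|P|-u+1\ge n/4$. A given column has a long support in $I$ with probability at most
$$\frac{m-\sigma}{m/2-\sigma}\cdot\frac4n\le\frac{12}n.$$
Then (9) gives $\sigma\le12p/n$, a contradiction.

Now let $\sigma>m/4$, so that $m<56p/n$. We may assume that $t\ge m$. Every support of a column of $B$ that is contained in $T$ has at least two elements. Apply Lemma 4 with $\kappa=2$, $Q=\emptyset$ and $P=T$. It gives an $(m-2)$-set $J\subseteq T$ for which the number $c$ of columns of $B$ in $H_J$ satisfies
$$c\le\frac{ps^2}{(t-m+3)^2}.$$

The $n-m+2$ hyperplanes $H_I$ with $I\supset J$ meet pairwise in $H_J$, and each contains at least $s-c$ further columns. Hence $(n-m+2)(s-c)\le p$, which gives $c\ge\varepsilon s$. Therefore
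$$t\le m+\sqrt{ps/\varepsilon}\le64\,p/\sqrt{\varepsilon n}.$$

(ii) Suppose that $t>1024p/n$. Then $p<n^2/1024$, and Lemma 5 applies with $\sigma=1$. An element of $P$ lies in $I$ with probability at most $4m/(3n)\le2/3$. So a given long support lies in $I$ with probability at most
$$\Big(\frac{4m}{3n}\Big)^{\lfloor m/2\rfloor}\le\frac{4m^2}{n^2}\Big(\frac23\Big)^{\lfloor m/2\rfloor}.$$
By A3) there are fewer than $mp$ supports. Since $4m^3(2/3)^{\lfloor m/2\rfloor}<800$ for all $m$, (9) gives $1\le800p/n^2$, a contradiction. ∎

Part (ii) has the right order. For any $t$-set $T$, the vectors $a_j$ ($j\notin T$) and $a_i+a_j$ ($i\in T$, $j\ne i$) fit $A$, and there are at most $(t+1)n$ of them.

## 4. EXAMPLES

Both examples use the group law on a rational curve with an isolated real node, which is familiar from orchard problems [13].

Identify $\mathbb R^m$ with the dual of the space of real binary forms $f$ of degree $s$. Define
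$$v_\theta(f)=f(\cos\theta,\sin\theta),\qquad g_\varphi(f)=\operatorname{Im}\big(e^{-\mathrm i\varphi}\,\mathrm i^sf(1,\mathrm i)\big).$$
Any $m$ vectors $v_\theta$ with angles distinct modulo $\pi$ are independent. The annihilator of $s$ of them is spanned by $f=\prod_j(x\sin\theta_j-y\cos\theta_j)$. For this form, $\mathrm i^sf(1,\mathrm i)=\exp(\mathrm i\sum_j\theta_j)$. Hence
$$g_\varphi\in\operatorname{span}\{v_{\theta_1},\dots,v_{\theta_s}\}\iff\theta_1+\dots+\theta_s\equiv\varphi\pmod\pi.\tag{10}$$

### 4.1. Condition A3) cannot be omitted

**Proposition 1.** *For all $n>m\ge4$ there is a matrix $A$ satisfying A1) with $p^*(A)\le2n-2$.*

**Proof.** Let $u_\theta$ be the image of $v_\theta$ in $\mathbb R^m/\mathbb Rg_0\cong\mathbb R^s$. Any $m$ of these vectors span $\mathbb R^s$. By (10), $s$ of them are dependent exactly when their angles sum to 0 modulo $\pi$.

Fix $\alpha$ with $\alpha/\pi$ irrational. For $j=1,\dots,n-1$ put
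$$\theta_j=\alpha+\frac{\pi j}{n-1},\qquad\varphi_j=-(s-1)\alpha+\frac{\pi j}{n-1}.$$
These $2n-2$ angles are distinct modulo $\pi$. With generic real numbers $y_j,z_j$, let
$$a_j=(u_{\theta_j},y_j),\qquad b_j=(u_{\varphi_j},z_j),\qquad a_n=(0,1).$$

Let $B$ consist of the $a_j$ and $b_j$ with $j<n$. Each of its maximal minors is a nonzero linear form in the last coordinates, so $B$ satisfies A1). Any $s$ of the $u_{\theta_j}$ are independent, so $A$ satisfies A1) too.

For a pattern $I\ni n$, there is a $j$ with $\varphi_j+\sum_{i\in I\setminus\{n\}}\theta_i\equiv0\pmod\pi$. Then $b_j\in H_I$, and $B$ spans $I$. The other patterns are spanned by their own columns. Thus $B$ fits $A$ and loses $a_n$. ∎

### 4.2. The square root in Theorem 4 is attained

**Proposition 2.** *Let $a_j=v_{\pi j/n}$ for $j=1,\dots,n$. For every $t\le n$, there is a dictionary with $2n-t+\binom t2$ columns that fits $A$ and loses $t$ columns.*

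**Proof.** By (10), $g_{\pi h/n}\in H_I$ exactly when $\sum_{i\in I}i\equiv h\pmod n$. In that case all its coefficients on $I$ are nonzero. Otherwise it would stay in the hyperplane after one index of $I$ was exchanged, although the sum would change modulo $n$. In particular, $g_{\pi h/n}$ is not a multiple of any $a_i$.

Fix a $t$-set $T$ and generic numbers $\lambda_i$, $i\in T$. Let $B$ consist of
$$a_j\ \ (j\notin T),\qquad\lambda_ja_i-\lambda_ia_j\ \ (i<j\text{ in }T),\qquad g_{\pi h/n}\ \ (h=1,\dots,n).$$
Patterns disjoint from $T$ are clearly spanned. If $I$ meets $T$, the columns of the first two kinds with indices in $I$ span
$$\Big\{\sum_{i\in I}c_ia_i:\ \sum_{i\in I\cap T}\lambda_ic_i=0\Big\},$$
which has codimension one in $H_I$. For generic $\lambda$, the vector $g_{\pi h/n}$ that lies in $H_I$ is outside this subspace. So $B$ fits $A$, and it loses exactly the columns indexed by $T$. ∎

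For $p=3n$ we may take $t=\lfloor\sqrt{2n}\rfloor$. If $m\ge8$ and $n\ge2m$, Theorem 4(i) applies with $\varepsilon=1/7$. The worst possible loss at this size is therefore $\Theta(\sqrt n)$, while Theorem 4(ii) bounds it by a constant for almost every $A$.

## 5. CONCLUSION

For almost every mixing matrix, conditions A1) and A2) identify the sources even when their number is greatly overestimated. With all patterns well sampled, $m$ fixed and $n$ large, the cheapest way to avoid one true column costs, up to a constant factor, one new column for each hyperplane through it. In the range (7), a random sample of size $O(m^3np\log p)$ already forces the true columns to appear.

These are uniqueness results for exact data, and they do not give an efficient way to find the representation (2). Every matrix is a limit of matrices satisfying A1), so a noisy version of Section 2 would need a quantitative form of that condition. We also do not know whether the range (7) extends to the exponential range of Theorem 1.
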